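\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PPT}{\mathrm{PPT}}

\begin{document}

\title{An efficiently computable, monogamous entanglement measure\\
with an operational meaning at vanishing error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A useful entanglement measure should be efficiently computable and should equal
the optimal rate of some task. The exact PPT entanglement cost does both, but
its task tolerates no error, and it is neither convex nor monogamous. We
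introduce a measure of finite-dimensional bipartite states, the
$\nu$-entanglement, that does both at vanishing error. It is the optimal rate at
which copies of a state enable two distant parties to perform a swap test, or
equivalently every two-outcome measurement, when operations that completely
preserve positivity of the partial transpose (PPT) are free. A strong converse
holds. The measure has a single-letter formula, and a semi-definite program
approximates it within $\varepsilon$ in time polynomial in the dimension and
$1/\varepsilon$. It is additive, convex, monogamous and asymptotically
continuous. It equals the entropy of entanglement on pure states, vanishes
exactly on PPT states, and lies between the PPT distillable entanglement and the
PPT entanglement cost. For finite-dimensional channels with adaptive PPT
assistance, the same task has an additive and efficiently computable capacity,
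which is a strong converse bound on the two-way quantum capacity.
\end{abstract}

\maketitle

\textit{Introduction.}---The entanglement of a bipartite pure state is described
by one number, the entropy of either marginal. This number is easy to compute,
and it is the optimal rate of both distillation and dilution when the error is
only required to vanish for many copies. For mixed states these virtues come
apart. The distillable entanglement and the entanglement cost \cite{BDSW} are
operational by definition, but involve a limit over many copies. The squashed
entanglement is additive, convex and monogamous \cite{CW,KW}, but NP-hard to
compute \cite{Huang}. The logarithmic negativity \cite{VW} is easy to compute,
but does not reduce to the entropy on pure states.

Wang and Wilde \cite{WW} set out to find a measure that is both efficiently
computable and equal to an optimal rate. They studied the exact entanglement
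cost \cite{APE} under the operations, introduced by Rains \cite{Rains}, that
completely preserve positivity of the partial transpose (PPT operations). Their
$\kappa$-entanglement characterizes the one-shot cost, although it turned out not
to be additive. Lami, Mele and Regula found the counterexample and proved that
the exact cost is efficiently computable nonetheless \cite{LMR}. Mele, Sen and
Lami then expressed it as a single semi-definite program (SDP) \cite{MSL}.

This settles the problem at zero error. On pure states, however, the exact cost
is the R\'enyi entropy of order $1/2$, so it is not asymptotically continuous. It
is also neither convex nor monogamous, which led Wang and Wilde to ask whether
these properties should be demanded of an entanglement measure at all. The known
results that allow errors leave a gap. The regularized Rains bound is computable
\cite{FFF}, though not known to be so in time polynomial in the dimension, and it
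is not the PPT distillation rate \cite{Lami}. The reverse relative entropy of
entanglement is single-letter and operational \cite{LBR}, but it is an error
exponent and is infinite on entangled pure states. We know of no earlier measure
that is computable in polynomial time on all states, equals an optimal rate at
vanishing error, and extends the entropy of entanglement.

In this paper we construct such a measure for finite-dimensional systems and call
it the $\nu$-entanglement. The task is to answer a yes/no question about a
quantum state that is split between two laboratories. The hardest such question
is the swap test \cite{BCWW}, which is also the measurement that unlocks a bit
hidden in Werner states \cite{EW}. We show that the $\nu$-entanglement is exactly
the rate at which a state, together with free PPT operations, enables this test.
It is also additive, convex, monogamous and asymptotically continuous. Thus
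efficient computability and an operational meaning can be had without giving up
any of these properties.

Several earlier ideas enter. Lami introduced analytic families of operators and
the three-line theorem to prove converse bounds for PPT distillation \cite{Lami},
and Barber and Pirandola refined his method \cite{BP}. Our converse is of this
kind. What we add is that the optimized bound is attained in an operational task,
can be computed in polynomial time, and has the properties just listed.
Observables constrained in both the operator norm and the transposed operator
norm underlie the tempered negativity of Lami and Regula \cite{LR}. PPT
discrimination assisted by entanglement was studied in \cite{YDY,ZHKW}. Our main
tool is Calder\'on's complex interpolation \cite{Calderon}, whose derivatives are
known to behave like entropies \cite{Kalton}. Interpolation was also used recently
to construct a different, regularized, entanglement measure \cite{Conj}.

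We now fix notation. All proofs are in the Supplemental Material. Systems are
finite-dimensional and logarithms are natural, so one ebit has value $\ln2$. We
write $X^\Gamma$ for the partial transpose of $X$ on all of Bob's systems. A state
$\rho$ is PPT if $\rho^\Gamma\geq0$. A completely positive bipartite map $\cP$ is
PPT if $\Gamma\circ\cP\circ\Gamma$ is completely positive. The PPT channels
include all local operations with classical communication (LOCC). The logarithmic
negativity is $E_N(\rho):=\ln\|\rho^\Gamma\|_1$, and $\Phi_k$ is the maximally
entangled state of Schmidt rank $k$. For a system $AB$ we put
$d:=\max\{2,\min\{d_A,d_B\}\}$. We use the standard bounds
\begin{equation}\label{eq:d}
\|X^\Gamma\|_\infty\leq d\,\|X\|_\infty,\qquad \|X^\Gamma\|_1\leq d\,\|X\|_1 .
\end{equation}

\textit{One-shot swap tests.}---Alice and Bob hold registers $A'$ and $B'$ in an
unknown joint state. They wish to sample the outcome of a measurement
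$\{(I\pm V)/2\}$, where $V$ is a Hermitian contraction on $A'B'$. For the swap
test, both registers have dimension $m$ and $V$ is the swap operator $F_m$. The
parties share a resource $\rho_{AB}$ and may apply any two-outcome PPT
measurement to $A'A\!:\!B'B$. Such a measurement has the form $\{(I\pm T)/2\}$,
with $T$ Hermitian and $\|T\|_\infty,\|T^\Gamma\|_\infty\leq1$. Its error is
\begin{equation}
\tfrac12\big\|\tr_{AB}[T(I_{A'B'}\ox\rho_{AB})]-V\big\|_\infty ,
\end{equation}
the largest deviation of an outcome probability over all states of $A'B'$. Let
$\varepsilon_m(\rho)$ be the least error for $V=F_m$. Tossing a coin gives error
$1/2$.

\begin{proposition}\label{prop:oneshot}
For every state $\rho_{AB}$ we have $\varepsilon_m(\rho)=(1-b_m(\rho))/2$, where
\begin{equation}
b_m(\rho):=\max\big\{\tr[\rho Y]:\ Y=Y^\dagger,\ \|Y\|_\infty\leq1,\
\|Y^\Gamma\|_\infty\leq1/m\big\}.
\end{equation}
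Every two-outcome measurement on registers with $\min\{d_{A'},d_{B'}\}\leq m$ can
be performed with error at most $\varepsilon_m(\rho)$.
\end{proposition}

The \emph{swap-test rate} of $\rho$ is
\begin{equation}
E_{\mathrm{swap}}(\rho):=\sup\Big\{R\geq0:\
\lim_{n\to\infty}\varepsilon_{\lceil e^{nR}\rceil}(\rho^{\ox n})=0\Big\}.
\end{equation}
By Proposition~\ref{prop:oneshot}, it is the rate at which $\rho$ can replace
teleportation when only one yes/no question will be asked about the data.

\textit{$\nu$-entanglement.}---The SDP for $b_m(\rho^{\ox n})$ has size
exponential in $n$. To return to one copy, we place its two constraints on the
two edges of the strip $S:=\{z\in\mathbb{C}:0<\re z<1\}$.

\begin{definition}\label{def:nu}
A \emph{test family} on $AB$ is a bounded analytic function $W$ from $S$ to the
operators on $AB$ whose boundary values satisfy, for almost all real $t$,
\begin{equation}\label{eq:test}
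\|W(it)\|_\infty\leq1,\qquad\|W(1+it)^\Gamma\|_\infty\leq1 .
\end{equation}
An operator $H$ is a \emph{generator} if some test family satisfies
$W(z)=I+zH+o(|z|)$ as $z\to0$. The first inequality in \eqref{eq:test} forces
$H$ to be Hermitian. The \emph{$\nu$-entanglement} is
\begin{equation}\label{eq:def}
E_\nu(\rho_{AB}):=\sup\{\tr[\rho H]:\ H\text{ is a generator}\}.
\end{equation}
\end{definition}

This formula involves a single copy of $AB$. Its R\'enyi versions are, for
$0<\theta<1$,
\begin{equation}\label{eq:renyi}
\nu_\theta(X):=\sup_{W}\big|\tr[XW(\theta)]\big|,\qquad
E_\theta(\rho):=\frac1\theta\ln\nu_\theta(\rho),
\end{equation}
where $W$ ranges over all test families. The norm $\nu_\theta$ interpolates
between $\|X\|_1$ and $\|X^\Gamma\|_1$. Our main technical step is the following
estimate. It is uniform in the state and depends on the dimension only through
$\ln d$. Throughout, $C$ is an absolute constant; our proofs give $C=2^{15}$.

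\begin{proposition}\label{prop:limit}
For every state $\rho_{AB}$ and $0<\theta\leq1/(16\ln d)$,
\begin{equation}
E_\nu(\rho)\leq E_\theta(\rho)\leq E_\nu(\rho)+C\sqrt\theta\,(\ln d)^{3/2}.
\end{equation}
\end{proposition}

To prove it, we start from a test family that performs well at $z=\theta$. Its
Cayley transform is described by a positive operator-valued measure on the edge
of the strip. We move the part of this measure that lies near the origin into a
point mass at the origin, which produces a generator, and then repair the
constraints \eqref{eq:test} at small cost.

\begin{theorem}[Properties]\label{thm:prop}
The $\nu$-entanglement has the following properties.
\begin{enumerate}
\item[(i)] Monotonicity: if a PPT instrument turns $\rho$ into $\rho_x$ with
probability $p_x$, then $E_\nu(\rho)\geq\sum_xp_xE_\nu(\rho_x)$.
\item[(ii)] Convexity: $E_\nu(\sum_xp_x\rho_x)\leq\sum_xp_xE_\nu(\rho_x)$.
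\item[(iii)] Strong superadditivity and additivity:
$E_\nu(\rho_{A_1A_2:B_1B_2})\geq E_\nu(\rho_{A_1:B_1})+E_\nu(\rho_{A_2:B_2})$,
with equality if $\rho=\rho_{A_1B_1}\ox\rho_{A_2B_2}$.
\item[(iv)] Monogamy:
$E_\nu(\rho_{A:B_1B_2})\geq E_\nu(\rho_{A:B_1})+E_\nu(\rho_{A:B_2})$.
\item[(v)] Asymptotic continuity: if $\frac12\|\rho-\sigma\|_1=\varepsilon$, then
$|E_\nu(\rho)-E_\nu(\sigma)|\leq C\sqrt\varepsilon\,\ln d$.
\item[(vi)] Normalization: $E_\nu(\psi_{AB})=-\tr[\psi_A\ln\psi_A]$ for every
pure state $\psi$.
\item[(vii)] Faithfulness for non-PPT states: $E_\nu(\rho)\geq0$, with equality
if and only if $\rho$ is PPT.
\end{enumerate}
\end{theorem}

Monogamy has a short explanation. The operator product of a test family on $AB_1$
and a test family on $AB_2$ is a test family on $A\!:\!B_1B_2$, and the generators
add.

The supremum in \eqref{eq:def} runs over a space of functions.
Proposition~\ref{prop:limit} lets us replace them by trigonometric polynomials of
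low degree.

\begin{theorem}[Efficient computation]\label{thm:sdp}
For $0<\varepsilon<1$, the value of one explicit SDP determines
$E_\nu(\rho_{AB})$ within additive error $\varepsilon$. The SDP has
$\operatorname{poly}(\ln d,1/\varepsilon)$ matrix variables and constraints, each
of size at most $2d_Ad_B$. For $\rho$ with rational entries, the approximation can
be computed in time polynomial in $d_Ad_B$, the input length and $1/\varepsilon$.
\end{theorem}

\textit{The swap-test rate.}---We can now state the operational meaning of the
$\nu$-entanglement.

\begin{theorem}[Coding theorem]\label{thm:rate}
For every finite-dimensional bipartite state,
\begin{equation}
E_{\mathrm{swap}}(\rho_{AB})=E_\nu(\rho_{AB}).
\end{equation}
At every rate $R>E_\nu(\rho)$, the error
$\varepsilon_{\lceil e^{nR}\rceil}(\rho^{\ox n})$ tends to $1/2$ exponentially
fast in $n$.
\end{theorem}

The measurement that achieves the rate is built from an average of
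$W(it)^{\ox n}$ over $t$. Shifting the line of integration to $\re z=1$ shows that
this average has an exponentially small partial transpose.

Theorem~\ref{thm:rate} also gives an equipartition property for the negativity.
For every $0<\varepsilon<1$,
\begin{equation}\label{eq:aep}
\lim_{n\to\infty}\frac1n\min\big\{\ln\|X^\Gamma\|_1:\ X=X^\dagger,\
\|X-\rho^{\ox n}\|_1\leq\varepsilon\big\}=E_\nu(\rho).
\end{equation}
Here $X$ is not required to be positive.

We next compare $E_\nu$ with familiar quantities. Let $E_D^{\PPT}$ and
$E_C^{\PPT}$ be the distillable entanglement and the entanglement cost under PPT
channels, both at vanishing error. Let $E_{\mathrm{sq}}$ be the squashed
entanglement and $E_\tau$ the tempered logarithmic negativity \cite{LR}.

\begin{proposition}\label{prop:bounds}
On all states,
\begin{equation}
\max\{E_D^{\PPT},E_\tau\}\leq E_\nu\leq\min\{E_N,E_{\mathrm{sq}},E_C^{\PPT}\}.
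\end{equation}
\end{proposition}

The comparison with $E_{\mathrm{sq}}$ is a direct adaptation of Lami's proof that
$E_D^{\PPT}\leq E_{\mathrm{sq}}$ \cite{Lami}. Hence $E_\nu$ is an efficiently
computable upper bound on distillation that is never worse than the squashed
entanglement. For the qutrit Werner state of \cite[Theorem~3]{Lami} it is
therefore strictly better than the regularized Rains bound.

The swap-test rate differs from both standard rates. Let $U$ be the $k\times k$
Hadamard unitary, with $k\geq2$ a power of two, and consider the state
$\alpha_k=\frac1k\sum_{i,j}(\delta_{ij}+U_{ij})|ii\rangle\langle jj|$. It is at
most twice a separable state, so $E_D^{\PPT}(\alpha_k)\leq\ln2$. Yet the test
family $k^{z/2}\sum_{i,j}U_{ij}|ii\rangle\langle jj|$ and
Proposition~\ref{prop:limit} give $E_\nu(\alpha_k)\geq\frac12\ln k$. On the other
side, take the rank-two antisymmetric state $\rho^v$ discussed in \cite{WW}. It
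has $E_D^{\PPT}=E_N=\ln(1+1/\sqrt2)$ and $E_C^{\PPT}=\ln2$ \cite{WD,WW}. Hence
$E_\nu(\rho^v)=\ln(1+1/\sqrt2)<E_C^{\PPT}(\rho^v)$.

\textit{Channels.}---Suppose now that the resource is a channel $\cN_{A\to B}$
from Alice to Bob. The parties receive $A'B'$ at the start. They use $\cN$ a total
of $n$ times, apply arbitrary PPT channels before and after each use, and finish
with a PPT measurement. The \emph{swap-test capacity} is the supremum of the rates
$R$ at which the swap test in dimension $\lceil e^{nR}\rceil$ can be performed in
this way with vanishing error. Define
\begin{equation}
E_\nu(\cN):=\sup_\psi E_\nu\big(\cN_{A\to B}(\psi_{\hat AA})\big),
\end{equation}
where $\psi$ is pure and Alice keeps the reference system $\hat A$.

\begin{theorem}[Channels]\label{thm:channel}
For every finite-dimensional channel $\cN$, the swap-test capacity equals
$E_\nu(\cN)$, and at any higher rate the least error tends to $1/2$ exponentially
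fast. This capacity is additive under tensor products and can be approximated
within $\varepsilon$ in time polynomial in $d_Ad_B$, the input length and
$1/\varepsilon$. If an adaptive PPT-assisted protocol generates maximally
entangled states at a rate above $E_\nu(\cN)$, its fidelity tends to zero
exponentially fast.
\end{theorem}

In particular, $E_\nu(\cN)$ is a strong converse bound on the quantum capacity
assisted by two-way classical communication. By Proposition~\ref{prop:bounds}, it
is at most the squashed entanglement of the channel \cite{TGW} and at most the
transposition bound \cite{HW}.

\textit{Conclusions.}---The $\nu$-entanglement is computable in polynomial time
and equals an optimal rate under PPT operations at vanishing error. It is also
additive, convex, monogamous and asymptotically continuous, and it extends the
entropy of entanglement. The failures of convexity and monogamy found in
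\cite{WW} are therefore not forced by asking for a computable operational measure.

The result has limits. The measure does not detect PPT entangled states, and it
bounds the distillable entanglement and the entanglement cost without determining
them. Our algorithm is polynomial in $1/\varepsilon$, with large constants, whereas
the exact cost can be computed in time polynomial in $\ln(1/\varepsilon)$
\cite{LMR}. We do not know whether $E_\nu$ admits such an algorithm, or what the
swap-test rate is when only LOCC is free.

\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

For an operator $X$ we write $\re X=(X+X^\dagger)/2$. A scalar added to an
operator stands for that multiple of the identity. We use the standard facts that
a bounded analytic function on $S$ has boundary values almost everywhere, and that
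it obeys the maximum principle and the three-line theorem with respect to them.

\section{One-shot swap tests}

\begin{proof}[Proof of Proposition~\ref{prop:oneshot}]
Let $Y$ attain $b_m(\rho)$, and let $V$ be a Hermitian contraction on $A'B'$ with
$\min\{d_{A'},d_{B'}\}\leq m$. Then $\|V^\Gamma\|_\infty\leq m$, so $T=V\ox Y$
defines a PPT measurement. Since $\tr_{AB}[T(I\ox\rho)]=b_m(\rho)V$, its error is
at most $(1-b_m(\rho))/2$.

Conversely, let $T$ perform the swap test with error $\varepsilon$. Put
$Y=m^{-2}\tr_{A'B'}[T(F_m\ox I)]$, which is Hermitian. We have
$Y^\Gamma=m^{-2}\tr_{A'B'}[T^\Gamma(F_m^\Gamma\ox I)]$. Since
$F_m^\Gamma=m\Phi_m$,
\begin{equation}\label{eq:swapnorms}
\|F_m/m^2\|_1=1,\qquad\|F_m^\Gamma/m^2\|_1=1/m .
\end{equation}
Thus $Y$ is feasible for $b_m(\rho)$. With $V'=\tr_{AB}[T(I\ox\rho)]$ we get
$\tr[\rho Y]=m^{-2}\tr[V'F_m]\geq1-\|V'-F_m\|_\infty=1-2\varepsilon$.
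\end{proof}

\section{$\nu$-entanglement as a limit of interpolation norms}

\subsection{Dual representation and multiplicativity}

\begin{fact}[Duality for complex interpolation \cite{Calderon}]\label{fact:dual}
Let $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$ be norms on a finite-dimensional
complex vector space. For $0<\theta<1$ define
\[
\|x\|_{[\theta]}=\inf_f\ \max_{j=0,1}\ \sup_t\|f(j+it)\|_{(j)},
\]
where $f$ is bounded and continuous on $\overline S$, analytic in $S$, and
$f(\theta)=x$. The dual of this norm is obtained by applying the same
construction to the two dual norms.
\end{fact}

Under the pairing $\tr[XW]=\tr[X^\Gamma W^\Gamma]$, the norms $\|X\|_1$ and
$\|X^\Gamma\|_1$ have duals $\|W\|_\infty$ and $\|W^\Gamma\|_\infty$. Hence
\begin{equation}\label{eq:primal}
\nu_\theta(X)=\inf_{X(\theta)=X}\max\Big\{\sup_t\|X(it)\|_1,\
\sup_t\|X(1+it)^\Gamma\|_1\Big\},
\end{equation}
where $X(\cdot)$ ranges over functions as in Fact~\ref{fact:dual}. Indeed,
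``$\leq$'' is the maximum principle for $\tr[X(z)W(z)]$, and ``$\geq$'' is
Fact~\ref{fact:dual}. This also shows that test families continuous on
$\overline S$ suffice in \eqref{eq:renyi}.

If $W$ is a test family, so are its vertical translates and
$z\mapsto W(\bar z)^\dagger$. For a state $\rho$, we can adjust a phase and average
$W(z)$ with $W(\bar z)^\dagger$. So in computing $\nu_\theta(\rho)$ we may assume
that
\begin{equation}\label{eq:sym}
W\text{ is continuous on }\overline S,\qquad W(\bar z)=W(z)^\dagger,\qquad
\tr[\rho W(\theta)]\geq0 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $X$ and $X'$ be bipartite operators and $\rho$ a state.
\begin{enumerate}
\item[(a)] $\nu_\theta(X)\leq\|X\|_1^{1-\theta}\|X^\Gamma\|_1^\theta$.
\item[(b)] $\nu_\theta(X\ox X')=\nu_\theta(X)\,\nu_\theta(X')$.
\item[(c)] $\nu_\theta(\cP(X))\leq\nu_\theta(X)$ for every PPT channel $\cP$.
\item[(d)] $0\leq E_\nu(\rho)\leq E_{\theta'}(\rho)\leq E_\theta(\rho)\leq
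E_N(\rho)$ for $0<\theta'<\theta<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the three-line theorem to $\tr[XW(z)]$.

(b) Tensor products of test families give ``$\geq$''. Tensor products of the
families in \eqref{eq:primal} give ``$\leq$''.

(c) The maps $\cP^\dagger$ and $\Gamma\circ\cP^\dagger\circ\Gamma$ are unital and
completely positive, so they do not increase the operator norm. Hence
$\cP^\dagger(W(z))$ is a test family whenever $W$ is.

(d) The constant family $I$ gives $E_\nu\geq0$, and (a) gives $E_\theta\leq E_N$.
For a test family $W$, the function $f(z)=\tr[\rho W(z)]$ is bounded by $1$ on
$\re z=0$. By vertical translation, it is bounded by $\nu_\theta(\rho)$ on
$\re z=\theta$. The three-line theorem gives
$|f(\theta')|\leq\nu_\theta(\rho)^{\theta'/\theta}$, so
$E_{\theta'}\leq E_\theta$. If $W$ has generator $H$, then
$\nu_\theta(\rho)\geq1+\theta\tr[\rho H]+o(\theta)$. Thus
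$\tr[\rho H]\leq\lim_{\theta\to0}E_\theta(\rho)=\inf_\theta E_\theta(\rho)$.
\end{proof}

\subsection{From a test family to a generator}

\begin{lemma}\label{lem:key}
Let $d\geq\max\{2,\min\{d_A,d_B\}\}$ and $L=\ln d$. Let $0<\delta\leq1/4$ and
$0<\theta\leq\delta^2/L$. For every state $\rho_{AB}$ and every
$R<E_\theta(\rho)$, there is a generator $H$ such that
\[
\tr[\rho H]\geq R-C\delta L
\]
and the spectrum of $H$ lies in an interval of length $L/\delta$.
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|$ is the operator norm. Put
\[
x_0=\frac1{4L},\qquad s=\frac\delta L,\qquad\eta=\frac{24\delta}L .
\]
Since $L\geq\ln2$, we have $s\leq x_0<1/2$ and $\theta<1/3$.

\emph{Step 1: the Cayley transform.} Choose a test family $W$ that satisfies
\eqref{eq:sym} and $\tr[\rho W(\theta)]>e^{\theta R}$. After multiplying it by a
number $r<1$ close to $1$, we may assume that both norms in \eqref{eq:test} are at
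most $r$. By \eqref{eq:d} and the three-line theorem,
$\|W(z)\|\leq re^{L\re z}$. Define
\[
V(z)=e^{-2Lz}W(z),\qquad K=(I+V)(I-V)^{-1}=2(I-V)^{-1}-I .
\]
Then $\|V(z)\|\leq re^{-L\re z}$. So $K$ is bounded and continuous on
$\overline S$, analytic in $S$, Hermitian on the real axis, and $\re K\geq0$.
Moreover $\|K(x_0)\|\leq9$ and $\|K(1+it)\|\leq3$.

\emph{Step 2: the boundary mass near the origin.} Let
\[
M=\frac1\pi\int_{-s}^{s}\re K(it)\,dt\ \geq0 .
\]
The Poisson formula for the strip reads, for $0<x<1$,
\begin{equation}\label{eq:poisson}
K(x)=\int P_x(t)\re K(it)\,dt+\int P_{1-x}(t)\re K(1+it)\,dt,\qquad
P_x(t)=\frac{\sin\pi x}{4\left[\sinh^2\frac{\pi t}2+\sin^2\frac{\pi x}2\right]},
\end{equation}
and $\int P_{1-x}(t)\,dt=x$. Both integrands in \eqref{eq:poisson} are positive
semi-definite. Taking $x=x_0$ gives
\begin{equation}\label{eq:nine}
\int P_{x_0}(t)\re K(it)\,dt\leq9 .
\end{equation}
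For $|t|\leq x_0$ we have $P_{x_0}(t)\geq1/(11x_0)$. Hence
\begin{equation}\label{eq:Mupper}
\|M\|\leq99x_0/\pi\leq8/L .
\end{equation}

Now take $x=\theta$ in \eqref{eq:poisson}. For all $t$ we have
$P_\theta(t)\leq\frac12\cot\frac{\pi\theta}2\leq1/(\pi\theta)$, so the range
$|t|\leq s$ contributes at most $M/\theta$. For $|t|>s$,
\[
\frac{P_\theta(t)}{P_{x_0}(t)}\leq\frac{\pi\theta}{2x_0}
\Big(1+\frac{x_0^2}{s^2}\Big)\leq2\pi\Big(\delta^2+\frac1{16}\Big)<1,
\]
so by \eqref{eq:nine} this range contributes at most $9$. The right edge
contributes at most $3\theta<1$. Since $\eta\geq11\theta$,
\[
2(I-V(\theta))^{-1}=I+K(\theta)\leq M/\theta+11\leq(M+\eta)/\theta .
\]
Inversion reverses the operator order, so
$2(M+\eta)^{-1}\leq(I-V(\theta))/\theta$. Therefore
\begin{equation}\label{eq:value}
\tr[\rho\,2(M+\eta)^{-1}]\leq\frac{1-e^{\theta(R-2L)}}\theta\leq2L-R .
\end{equation}

\emph{Step 3: moving this mass to the origin.} Define
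\[
G(z)=\frac1\pi\int_{-s}^s\Big(\frac1z-\frac1{z-it}\Big)\re K(it)\,dt,\qquad
\widetilde K(z)=K(z)+G(z)+\frac\eta z .
\]
For a positive operator-valued measure $\mu$ and a scalar function $g$, one has
$\|\int g\,d\mu\|\leq\sup|g|\cdot\|\int d\mu\|$. With \eqref{eq:Mupper} this gives
\begin{equation}\label{eq:G}
\|G(z)\|\leq\frac{2s\|M\|}{|z|^2}\leq\frac{16\delta}{L^2|z|^2}
\qquad\text{for }|z|\geq2s .
\end{equation}

We claim that $\re\widetilde K\geq0$ in $S$. Write
\[
\widetilde K(z)=K_1(z)+\frac{M+\eta}z,\qquad
K_1(z)=K(z)-\frac1\pi\int_{-s}^s\frac{\re K(it)}{z-it}\,dt .
\]
The Hermitian part of the subtracted term is the half-plane Poisson integral of
$\re K(it)$ restricted to $|t|\leq s$. So $\re K_1$ is bounded. At the boundary
point $it$ it tends to $0$ if $|t|<s$, and to $\re K(it)\geq0$ if $|t|>s$. Also
$\re[(M+\eta)/z]\geq0$ in $S$. On the right edge,
$\re(\eta/z)=\eta/|z|^2\geq\|G(z)\|$ by \eqref{eq:G}, because $16/L\leq24$. Thus
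$\re\widetilde K$ is harmonic and bounded below, and its boundary limits are
positive semi-definite except possibly at $0$, $\pm is$ and infinity. The extended
minimum principle, applied to each $\langle v|\re\widetilde K|v\rangle$, proves the
claim.

It follows that $\widetilde V:=I-2(I+\widetilde K)^{-1}$ is analytic in $S$ and
$\|\widetilde V\|\leq1$. Since $\re K_1$ vanishes on the segment $(-is,is)$, the
Schwarz reflection principle extends $K_1$ analytically across it. So
$I+\widetilde K(z)=(M+\eta)/z+O(1)$ near $0$, and
\begin{equation}\label{eq:pinned}
\widetilde V(z)=I-2z(M+\eta)^{-1}+O(|z|^2).
\end{equation}
Next, $\widetilde V-V=2(I+\widetilde K)^{-1}(\widetilde K-K)(I+K)^{-1}$, and both
inverses are contractions. With $u=L|z|$, \eqref{eq:G} gives
\begin{equation}\label{eq:diff}
\|\widetilde V(z)-V(z)\|\leq48\delta\,(u^{-1}+u^{-2})
\end{equation}
for $u\geq2\delta$. For $u<2\delta$ the same bound holds, because the left side is
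at most $2$.

\emph{Step 4: restoring the constraints.} Partial transposition can magnify the
difference \eqref{eq:diff} by a factor $d$, so we damp it toward the right edge.
Let
\[
q(z)=(1-e^{-3Lz})^4,\qquad
\widehat V=\widetilde V-q\,(\widetilde V-V)=V+(1-q)(\widetilde V-V),
\]
and put $c=2^{14}$. On the left edge $|q|\leq\min\{16,81u^4\}$. Treating
$u\leq1$ and $u\geq1$ separately in \eqref{eq:diff}, we find
\begin{equation}\label{eq:left}
\|\widehat V(it)\|\leq1+c\delta\,\frac{u^2}{1+u^2}.
\end{equation}
On the right edge, $|1-q|\leq15e^{-3L}$, $\|V^\Gamma\|\leq e^{-2L}$ and
$u\geq L\geq\ln2$. By \eqref{eq:d} and \eqref{eq:diff},
\begin{equation}\label{eq:right}
\|\widehat V(1+it)^\Gamma\|\leq e^{-2L}\big[1+720\,\delta(L^{-1}+L^{-2})\big]
\leq e^{-2L}(1+c\delta L).
\end{equation}
Finally, set
\[
\widehat W(z)=\exp\Big[(2-c\delta)Lz-c\delta\,\frac{Lz}{1+Lz}\Big]\,\widehat V(z).
\]
The real part of $Lz/(1+Lz)$ is nonnegative on $\overline S$ and equals
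$u^2/(1+u^2)$ on the left edge. So \eqref{eq:left} and \eqref{eq:right} show that
$\widehat W$ is a test family. Since $q(z)=O(|z|^4)$, \eqref{eq:pinned} shows that
it has the generator
\[
H=2L-2c\delta L-2(M+\eta)^{-1}.
\]
By \eqref{eq:value}, $\tr[\rho H]\geq R-2c\delta L=R-C\delta L$. The claim about
the spectrum follows from $0\leq2(M+\eta)^{-1}\leq2/\eta\leq L/\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The first inequality is in Lemma~\ref{lem:basic}(d). For the second, apply
Lemma~\ref{lem:key} with $\delta=\sqrt{\theta\ln d}$ and let $R$ increase to
$E_\theta(\rho)$.
\end{proof}

In particular, $E_\nu=\lim_{\theta\to0}E_\theta$ on every state.

\section{Properties of $\nu$-entanglement}

This section proves Theorem~\ref{thm:prop} and Proposition~\ref{prop:bounds}.

\subsection{Monotonicity and convexity}

Let $\{\cP_x\}$ be finitely many completely positive PPT maps whose sum preserves
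the trace. For each $x$, let $W_x$ be a test family on the output system with
generator $H_x$. The map $(Y_x)_x\mapsto\sum_x\cP_x^\dagger(Y_x)$ is unital and
completely positive, and so is its conjugate by $\Gamma$. Hence
$\sum_x\cP_x^\dagger(W_x(z))$ is a test family, with generator
$\sum_x\cP_x^\dagger(H_x)$. It follows that
$E_\nu(\rho)\geq\sum_xp_x\tr[\rho_xH_x]$. Optimizing each $H_x$ proves (i).
Property (ii) holds because \eqref{eq:def} is a supremum of linear functions.

\subsection{Additivity and monogamy}

Let $W_1$ and $W_2$ be test families with generators $H_1$ and $H_2$. If they act
on $A_1B_1$ and $A_2B_2$, then $W_1\ox W_2$ is a test family with generator
$H_1\ox I+I\ox H_2$. This gives the inequality in (iii). Equality for product
states follows from Lemma~\ref{lem:basic}(b) as $\theta\to0$.

Suppose instead that they act on $AB_1$ and $AB_2$, and extend both by the
identity to $AB_1B_2$. For operators $X$ on $AB_1$ and $Y$ on $AB_2$,
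\begin{equation}
(XY)^\Gamma=X^\Gamma Y^\Gamma .
\end{equation}
By linearity it suffices to check this for $X=a\ox b$ and $Y=a'\ox b'$, where both
sides equal $aa'\ox b^T\ox b'^{\,T}$. Hence $W_1(z)W_2(z)$ satisfies both
constraints in \eqref{eq:test} for the cut $A\!:\!B_1B_2$. Its generator is
$H_1+H_2$, which proves (iv).

\subsection{Asymptotic continuity}

Let $\varepsilon=\frac12\|\rho-\sigma\|_1>0$ and $R<E_\nu(\rho)$. Apply
Lemma~\ref{lem:key} with $\delta=\sqrt\varepsilon/4$ and $\theta=\delta^2/L$. This
is allowed because $E_\nu\leq E_\theta$. Since $\rho-\sigma$ is traceless, the
bound on the spectrum gives $|\tr[(\rho-\sigma)H]|\leq\varepsilon L/\delta$.
Therefore
\[
E_\nu(\sigma)\geq\tr[\sigma H]\geq R-(C/4+4)\sqrt\varepsilon\,L
\geq R-C\sqrt\varepsilon\,L .
\]
Letting $R$ increase to $E_\nu(\rho)$ and exchanging the two states proves (v).

\subsection{Pure states}

Let $|\psi\rangle=\sum_i\sqrt{p_i}\,|ii\rangle$ with all $p_i>0$. Put
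$\alpha=1/(1+\theta)$, $Z=\sum_ip_i^\alpha$ and $q_i=p_i^\alpha/Z$. Consider
\[
W(z)=\sum_{i,j}(q_iq_j)^{(1-z)/2}|ii\rangle\langle jj|,\qquad
X(z)=Z^{1+\theta}\sum_{i,j}(q_iq_j)^{(1+z)/2}|ii\rangle\langle jj| .
\]
On the left edge both sums are rank-one operators of norm one. On the right edge
$\|W^\Gamma\|_\infty=1$ and $\|X^\Gamma\|_1=Z^{1+\theta}$. Moreover
$\tr[\psi W(\theta)]=Z^{1+\theta}$ and $X(\theta)=\psi$. By \eqref{eq:renyi} and
\eqref{eq:primal}, $\nu_\theta(\psi)=Z^{1+\theta}$. So
$E_\theta(\psi)=(1-\alpha)^{-1}\ln Z$ is the R\'enyi entropy of order $\alpha$.
Letting $\theta\to0$ proves (vi).

\subsection{Relation to other measures, and faithfulness}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
The bound $E_\nu\leq E_N$ is in Lemma~\ref{lem:basic}(d).

\emph{Distillation.} The function $k^z\Phi_k$ is a test family. So every state
$\omega$ satisfies
\begin{equation}\label{eq:fid}
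\tr[\omega\Phi_k]\leq k^{-\theta}\nu_\theta(\omega).
\end{equation}
If a PPT channel produces $\omega$ from $\rho^{\ox n}$, then
$\nu_\theta(\omega)\leq e^{n\theta E_\theta(\rho)}$ by
Lemma~\ref{lem:basic}(b) and (c). The fidelity thus tends to zero at every rate
above $E_\theta(\rho)$. Letting $\theta\to0$ gives $E_D^{\PPT}\leq E_\nu$.

\emph{Cost.} Suppose that a PPT channel turns $\Phi_k$ into a state $\omega$ at
trace distance $\varepsilon$ from $\rho^{\ox n}$. Properties (vi), (i), (v) and
(iii) give $\ln k\geq E_\nu(\omega)\geq nE_\nu(\rho)-Cn\sqrt\varepsilon\ln d$.
Hence $E_C^{\PPT}\geq E_\nu$.

\emph{Tempered negativity.} By definition, $e^{E_\tau(\rho)}$ is the largest value
of $\lambda=\tr[\rho X]$ over Hermitian $X$ with $\|X^\Gamma\|_\infty\leq1$ and
$\|X\|_\infty=\lambda$. For an optimal $X$, the function $\lambda^{z-1}X$ is a test
family. So $E_\theta(\rho)\geq\ln\lambda$ for all $\theta$.

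\emph{Squashed entanglement.} Recall that
$E_{\mathrm{sq}}(\rho)=\frac12\inf I(A\!:\!B|E)$ over finite-dimensional extensions
$\rho_{ABE}$. We follow \cite[Proposition~9]{Lami} and use
\cite[Lemma~8]{Lami}, which states that arbitrary operators satisfy
\[
\|P_{AE}T_{AB}Q_{BE}\|_2\leq\|T_{AB}^\Gamma\|_\infty\,\|P_{AE}Q_{BE}\|_2 .
\]
Let $W$ have generator $H$ and let $\rho_{ABE}>0$. Put
\[
f(z)=\tr\big[\rho_{ABE}^{1-z/2}\,P(z)W(z)Q(z)\big],\qquad
P(z)=\rho_{AE}^{z/2}\rho_E^{-z/2},\qquad Q(z)=\rho_{BE}^{z/2}.
\]
On the left edge $P$ and $Q$ are unitary, so $|f|\leq1$. On the right edge,
$\|PQ\|_2^2=\tr[\rho_E^{-\bar z/2}\rho_{AE}\,\rho_E^{-z/2}\rho_{BE}]=1$. The
Cauchy--Schwarz inequality and the quoted lemma then give $|f|\leq1$ there too. So
$|f|\leq1$ in $S$. For small $x>0$,
\[
f(x)=1+x\big(\tr[\rho H]-\tfrac12I(A\!:\!B|E)\big)+o(x).
\]
Hence $\tr[\rho H]\leq\frac12I(A\!:\!B|E)$. For fixed $H$ both sides are continuous
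in $\rho_{ABE}$, so the inequality holds for singular extensions as well.
\end{proof}

It remains to prove (vii). If $\rho$ is PPT, then
$0\leq E_\nu(\rho)\leq E_N(\rho)=0$. Eggeling, Vollbrecht, Werner and Wolf proved
that $E_D^{\PPT}(\rho)>0$ for every state that is not PPT \cite{EVWW}. For such
states Proposition~\ref{prop:bounds} gives $E_\nu(\rho)>0$.

\section{Semi-definite programming}\label{sec:sdp}

Interpolation norms were approximated by convex programming in \cite{ANNRW}. We
give a direct argument that yields an SDP with the dependence on $\theta$ that we
need.

Fix $0<\tau\leq1$ and positive integers $p$ and $N>\pi p$, and put
$\zeta=e^{2\pi i/N}$. Let $v$ be the value of the following program, whose
variables are Hermitian operators $W_j$ on $AB$ indexed by $|j|<p$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\sum_je^{j\tau\theta}\tr[\rho W_j]\\
\text{subject to}\quad&\Big\|\sum_j\zeta^{jk}W_j\Big\|_\infty\leq1,\quad
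\Big\|\sum_je^{j\tau}\zeta^{jk}W_j^\Gamma\Big\|_\infty\leq1\qquad(k=1,\dots,N).
\end{aligned}
\end{equation}
This is an SDP, because $\|X\|_\infty\leq1$ is equivalent to
$\left(\begin{smallmatrix}I&X\\X^\dagger&I\end{smallmatrix}\right)\geq0$.

\begin{lemma}\label{lem:sdp}
For $0<\theta\leq1/(16\ln d)$,
\[
\frac{\nu_\theta(\rho)}{1+\tau^2}-\frac{2\pi}{\theta\tau\sqrt p}\ \leq\ v\ \leq\
\frac{\nu_\theta(\rho)}{1-\pi p/N}.
\]
\end{lemma}

\begin{proof}
Bernstein's inequality bounds the derivative of a trigonometric polynomial of
degree at most $p$ by $p$ times its supremum. This holds for values in any normed
space, as one sees by applying linear functionals. Every angle is within $\pi/N$
of a multiple of $2\pi/N$. So the supremum is at most $(1-\pi p/N)^{-1}$ times the
maximum over these multiples. For any feasible point of \eqref{eq:sdp}, the
function $(1-\pi p/N)\sum_je^{j\tau z}W_j$ is therefore a test family. This proves
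the upper bound.

For the lower bound, take a test family $W$ satisfying \eqref{eq:sym}. We first
make it periodic. Let $\varphi(z)=(\sinh w/w)^2$ with $w=\tau(z-\theta)/2$, and
let $z_k=z+2\pi ik/\tau$. Writing $w=a+ib$, we have
\[
\sum_{k\in\mathbb Z}|\varphi(z_k)|
=\sum_{k\in\mathbb Z}\frac{\sinh^2a+\sin^2b}{a^2+(b+\pi k)^2}
=\frac{\sinh2a}{2a}\leq1+\tau^2\qquad(z\in\overline S).
\]
The second equality is the real part of the partial fraction expansion of
$\coth w$, and the inequality uses $|2a|\leq\tau\leq1$. Hence
\[
U(z)=\frac1{1+\tau^2}\sum_{k\in\mathbb Z}\varphi(z_k)W(z_k)
\]
is a continuous test family of period $2\pi i/\tau$. At $z=\theta$ only the term
$k=0$ survives, so $U(\theta)=W(\theta)/(1+\tau^2)$. The Laurent expansion
$U(z)=\sum_je^{j\tau z}U_j$ has Hermitian coefficients, because
$U(\bar z)=U(z)^\dagger$.

We now truncate this expansion. Let
$g(x)=\sin^2(px/2)/(2\pi p\sin^2(x/2))$ be the Fej\'er probability density on
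$[-\pi,\pi]$, and put $W_j=(1-|j|/p)U_j$. Then
\[
\sum_{|j|<p}e^{j\tau z}W_j=\int_{-\pi}^\pi U(z+ix/\tau)\,g(x)\,dx .
\]
The right side is an average of test families, so $(W_j)$ is feasible. Since
$g(x)\leq\pi/(2px^2)$, we have $\int x^2g\,dx\leq\pi^2/p$, and so
$\int|x|g\,dx\leq\pi/\sqrt p$. The function $f(z)=\tr[\rho U(z)]$ satisfies
$|f(z)|\leq d^{\re z}\leq2$ for $\re z\leq2\theta$. Cauchy's estimate gives
$|f'|\leq2/\theta$ on the line $\re z=\theta$. The objective value therefore differs
from $f(\theta)$ by at most $2\pi/(\theta\tau\sqrt p)$. Optimizing over $W$ proves
the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
With $L=\ln d$, choose
\[
\theta=\frac{\varepsilon^2}{C^2L^3},\qquad\xi=\varepsilon\theta,\qquad
\tau=\sqrt\xi,\qquad p=\lceil\theta^{-2}\xi^{-3}\rceil,\qquad
N=\lceil\pi p/\xi\rceil .
\]
Then $\theta\leq1/(16L)$, and Proposition~\ref{prop:limit} gives
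$|E_\theta-E_\nu|\leq\varepsilon$. We have $1\leq\nu_\theta(\rho)\leq2$, and
$v\geq1$ because the constant family $I$ is feasible. Lemma~\ref{lem:sdp} gives
$|v-\nu_\theta(\rho)|=O(\xi)$. Therefore
$|\theta^{-1}\ln v-E_\nu(\rho)|=O(\varepsilon)$, and it remains to rescale
$\varepsilon$ by a constant. Both $p$ and $N$ are polynomial in $L$ and
$1/\varepsilon$.

For the running time, note that the feasible set is convex. By Fourier inversion
it lies in the set where all $\|W_j\|_\infty\leq1$. It contains the set where all
$\|W_j\|_\infty\leq e^{-p\tau}/(2pd)$. The logarithms of these radii and of the
coefficients are polynomially bounded, and the constraints can be evaluated to any
precision in polynomial time. The ellipsoid method \cite{GLS} therefore finds $v$
within $\xi$ in polynomial time.
\end{proof}

\section{$\nu$-entanglement is equal to the swap-test rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
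Let $m=\lceil e^{nR}\rceil$. By Proposition~\ref{prop:oneshot} it suffices to study
$b_m(\rho^{\ox n})$.

\emph{Strong converse.} If $Y$ is feasible for $b_m(\rho^{\ox n})$, then $m^zY$ is
a test family. By Lemma~\ref{lem:basic}(b),
\begin{equation}
0\leq b_m(\rho^{\ox n})\leq m^{-\theta}\nu_\theta(\rho)^n\leq
e^{-n\theta(R-E_\theta(\rho))}.
\end{equation}
If $R>E_\nu(\rho)$, then $R>E_\theta(\rho)$ for small $\theta$, and the right side
decays exponentially.

\emph{Achievability.} The rate $R=0$ is trivially achievable. Let
$0<R<E_\nu(\rho)$. Choose a test family $W$ with generator $H$, and a number
$\gamma>0$, such that $h:=\tr[\rho H]>R+\gamma$. Put $a=n\gamma$ and
\[
k(z)=\frac2{\pi a}\,\frac{\sinh^2(az/2)}{z^2},\qquad
Y_n=\int_{-\infty}^\infty k(it)\,e^{-inht}\,W(it)^{\ox n}\,dt .
\]
The function $t\mapsto k(it)$ is a probability density, so $\|Y_n\|_\infty\leq1$.

The function $k(z)e^{-nhz}W(z)^{\ox n}$ is bounded and analytic in $S$, and it is
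$O(|z|^{-2})$ at infinity. By Cauchy's theorem and dominated convergence, we may
move the integral to the line $\re z=1$. There
$|k(1+it)|\leq2e^a/(\pi a(1+t^2))$, so
\[
\|Y_n^\Gamma\|_\infty\leq\frac2a\,e^{-n(h-\gamma)}\leq\frac1m
\]
for large $n$. Thus $\re Y_n$ is feasible for $b_m(\rho^{\ox n})$.

Let $f(z)=\tr[\rho W(z)]$. Outside a null set of $t$, we have $|f(it)|\leq1$ and
$e^{-iht}f(it)=1+o(|t|)$ as $t\to0$. Substituting $t=x/n$ and using dominated
convergence,
\[
\tr[\rho^{\ox n}Y_n]=\int_{-\infty}^\infty
\frac{2\sin^2(\gamma x/2)}{\pi\gamma x^2}\,
\big[e^{-ihx/n}f(ix/n)\big]^n\,dx\ \longrightarrow\ 1 .
\]
Hence $b_m(\rho^{\ox n})\to1$, and the error vanishes.
\end{proof}

To deduce \eqref{eq:aep}, recall that the dual of a maximum of two norms is the
infimal convolution of their duals. This gives
\[
b_m(\rho^{\ox n})=\min_{X=X^\dagger}
\big\{\|\rho^{\ox n}-X\|_1+\|X^\Gamma\|_1/m\big\}.
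\]
If $R>E_\nu(\rho)$, the left side is eventually below $\varepsilon$. A minimizer is
then feasible in \eqref{eq:aep} and has $\|X^\Gamma\|_1\leq m$. If $R$ is
achievable, every $X$ feasible in \eqref{eq:aep} has
$\|X^\Gamma\|_1\geq m\,(b_m(\rho^{\ox n})-\varepsilon)=m\,(1-\varepsilon-o(1))$.
These two bounds prove \eqref{eq:aep}.

\section{The swap-test capacity of a channel}

For a linear map $\Lambda_{A\to B}$, let
$J_\Lambda=\sum_{i,j}|i\rangle\langle j|_{\hat A}\ox\Lambda(|i\rangle\langle j|)$.
The diamond norm $\|\Lambda\|_\diamond$ is the maximum of
$\|(a\ox I)J_\Lambda(b\ox I)\|_1$ over $\|a\|_2=\|b\|_2=1$. Under the pairing
$\tr[J_\Lambda Z]$, its dual unit ball is \cite{Watrous}
\begin{equation}\label{eq:ball}
\mathcal Z=\Big\{Z:\
\begin{pmatrix}\sigma\ox I&Z\\Z^\dagger&\sigma'\ox I\end{pmatrix}\geq0
\text{ for some states }\sigma,\sigma'\Big\}.
\end{equation}
The inequality in \eqref{eq:ball} says that
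$Z=(\sqrt\sigma\ox I)\,Y\,(\sqrt{\sigma'}\ox I)$ for a contraction $Y$. If $T_B$
denotes transposition of the output, then $J_{T_B\circ\Lambda}=J_\Lambda^\Gamma$.

Let $\mu_\theta$ be the norm that Fact~\ref{fact:dual} constructs from
$\|\Lambda\|_\diamond$ and $\|T_B\circ\Lambda\|_\diamond$. By duality,
\begin{equation}\label{eq:mu}
\mu_\theta(\cN)=\sup\big\{|\tr[J_\cN Z(\theta)]|:\ Z(it)\in\mathcal Z,\
Z(1+it)^\Gamma\in\mathcal Z\text{ for all }t\big\},
\end{equation}
where $Z$ is bounded and continuous on $\overline S$ and analytic in $S$. We need
one more classical result, transported from the disc to $S$ by a conformal map.

\begin{fact}[Matrix spectral factorization \cite{WM}]\label{fact:WM}
Let $w$ be a measurable function from the boundary of $S$ to positive definite
matrices, with $w$ and $w^{-1}$ bounded. There is a bounded analytic matrix
function $a$ on $S$, with bounded analytic inverse, such that $a^\dagger a=w$
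almost everywhere on the boundary.
\end{fact}

By transposition, there is likewise a function $b$ with $bb^\dagger=w$. The use of
this factorization in interpolation goes back at least to Kouba \cite{Kouba}.
Part (a) of the next lemma is an amortization inequality of the type proved for the
max-Rains information in \cite{BW}.

\begin{lemma}\label{lem:channel}
Let $\cN_{A\to B}$ be a channel.
\begin{enumerate}
\item[(a)] For every operator $X$ on $A''A\!:\!B''$, the operator $\cN(X)$ on
$A''\!:\!BB''$ satisfies $\nu_\theta(\cN(X))\leq\mu_\theta(\cN)\,\nu_\theta(X)$.
\item[(b)] $\mu_\theta(\cN)=\sup_\psi\nu_\theta(\cN(\psi))$, where $\psi$ ranges
over pure states of $A$ and a reference held by Alice.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take analytic families with $\Lambda_\theta=\cN$ and $X(\theta)=X$, and insert
$\Lambda_z(X(z))$ into \eqref{eq:primal}. On the left edge its trace norm is at
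most $\|\Lambda_z\|_\diamond\|X(z)\|_1$. Its partial transpose is
$(T_B\circ\Lambda_z)(X(z)^\Gamma)$, whose trace norm on the right edge is at most
$\|T_B\circ\Lambda_z\|_\diamond\|X(z)^\Gamma\|_1$. Now optimize both families.

(b) A state held entirely by Alice has $\nu_\theta=1$, so (a) gives ``$\geq$''.

For ``$\leq$'', take $Z$ as in \eqref{eq:mu}. At each boundary point $z$, choose
states $\sigma_z,\sigma_z'$ that certify the required membership in $\mathcal Z$.
The sets of valid pairs are nonempty and compact, with closed graph in $z$, so the
choice can be made measurable. Fix $\gamma>0$. By Fact~\ref{fact:WM} there are
analytic functions $a$ and $b$ with $a^\dagger a=\sigma_z'+\gamma$ and
$bb^\dagger=\sigma_z+\gamma$ on the boundary. Put
\[
W(z)=(b(z)^{-1}\ox I)\,Z(z)\,(a(z)^{-1}\ox I).
\]
On the boundary, $b^{-1}\sqrt{\sigma_z}$ and $\sqrt{\sigma_z'}\,a^{-1}$ are
contractions. Also, $\Gamma$ commutes with multiplication by operators on $\hat A$.
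Hence $W$ is a test family. By the maximum principle, $\|a(\theta)\|_2^2$ and
$\|b(\theta)\|_2^2$ are at most $1+\gamma d_A$. Let $a_0$ and $b_0$ be $a(\theta)$
and $b(\theta)$ rescaled to unit Hilbert--Schmidt norm, and let
$X=(a_0\ox I)J_\cN(b_0\ox I)$. Then
\[
|\tr[J_\cN Z(\theta)]|\leq(1+\gamma d_A)\,|\tr[XW(\theta)]| .
\]

It remains to replace $X$ by an output state. Multiply $W$ by a phase so that
$\tr[XW(\theta)]\geq0$, and give Alice an extra qubit. The operator
$c_0=(|0\rangle\ox a_0+|1\rangle\ox b_0^\dagger)/\sqrt2$ has unit Hilbert--Schmidt
norm. So $\omega=(c_0\ox I)J_\cN(c_0^\dagger\ox I)$ equals $\cN(\psi)$ for a pure
state $\psi$. The off-diagonal blocks of $\omega$ are $X/2$ and $X^\dagger/2$. The
function
\[
W'(z)=|1\rangle\langle0|\ox W(z)+|0\rangle\langle1|\ox W(\bar z)^\dagger
\]
is a test family, and $\tr[\omega W'(\theta)]=\tr[XW(\theta)]$. Thus
$|\tr[J_\cN Z(\theta)]|\leq(1+\gamma d_A)\sup_\psi\nu_\theta(\cN(\psi))$. Let
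$\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
Put $E_\theta(\cN)=\theta^{-1}\ln\mu_\theta(\cN)$ and $d=\max\{2,d_B\}$.
Proposition~\ref{prop:limit} is uniform in the state. With
Lemma~\ref{lem:channel}(b) it gives
\begin{equation}\label{eq:chlimit}
E_\nu(\cN)\leq E_\theta(\cN)\leq E_\nu(\cN)+C\sqrt\theta\,(\ln d)^{3/2}
\qquad\text{for }0<\theta\leq\frac1{16\ln d}.
\end{equation}

\emph{Achievability.} The parties prepare $\cN(\psi)^{\ox n}$ and apply
Theorem~\ref{thm:rate}.

\emph{Strong converse.} Consider an adaptive protocol with $n$ channel uses and
error $\varepsilon$, for registers of dimension $m=\lceil e^{nR}\rceil$. Let $T$
describe its final measurement, and let $V'$ be the observable that the whole
protocol induces on $A'B'$. Apply the steps before the measurement, by linearity,
to the operator $X_0=F_m/m^2$, and call the result $X_n$. By
Lemma~\ref{lem:basic}(a) and \eqref{eq:swapnorms},
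$\nu_\theta(X_0)\leq m^{-\theta}$. The PPT channels do not increase $\nu_\theta$,
and each use of $\cN$ multiplies it by at most $\mu_\theta(\cN)$. The constant
function $T$ is a test family. Therefore
\[
1-2\varepsilon\leq\tr[V'X_0]=\tr[TX_n]\leq\nu_\theta(X_n)\leq
e^{-n\theta(R-E_\theta(\cN))}.
\]
If $R>E_\nu(\cN)$, then by \eqref{eq:chlimit} the right side decays exponentially
for small $\theta$.

\emph{Entanglement generation.} The initial state is PPT and so has
$\nu_\theta=1$. The final state $\omega$ thus has
$\nu_\theta(\omega)\leq\mu_\theta(\cN)^n$. Now use \eqref{eq:fid} and
\eqref{eq:chlimit}.

\emph{Additivity.} Applying Lemma~\ref{lem:channel}(a) twice gives
$\nu_\theta((\cN\ox\mathcal M)(\psi))\leq\mu_\theta(\cN)\mu_\theta(\mathcal M)$.
Letting $\theta\to0$ proves subadditivity. Product inputs give the reverse
inequality.

\emph{Computation.} In \eqref{eq:sdp}, replace $\rho$ by $J_\cN$ and the unit ball
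of the operator norm by $\mathcal Z$. By \eqref{eq:ball} this is again an SDP. The
proof of Lemma~\ref{lem:sdp} used only two facts about the constraints. First, they
are unit balls of norms that are invariant under taking adjoints. Second, they
imply $|f(z)|\leq d^{\re z}$. The first holds for $\mathcal Z$. The second follows
from the three-line theorem, since $\|\cN\|_\diamond=1$ and
$\|T_B\circ\cN\|_\diamond\leq d$. So the new SDP approximates \eqref{eq:mu} with the
same error. The set $\mathcal Z$ lies between the operator-norm balls of radii
$1/d_A$ and $1$. Approximate membership in it can be decided in polynomial time,
because it is the dual ball of an efficiently computable norm \cite{Watrous,GLS}.
With \eqref{eq:chlimit} in place of Proposition~\ref{prop:limit}, the proof of
Theorem~\ref{thm:sdp} now gives the stated running time.
\end{proof}

\end{document}
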